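# A one-step analysis of the Glauber dynamics for colouring triangle-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyer, Goldberg, Greenhill, Jerrum and Mitzenmacher proved that the Glauber dynamics for $k$-colourings of a triangle-free $\Delta$-regular graph with $\Delta\ge14$ mixes in $O(n\log n)$ steps when $(2-8\times10^{-7})\Delta\le k\le2\Delta$. We give a short, self-contained proof which examines only one step of the chain. The cost of a disagreement is reduced by a linear combination of two local counts, chosen so that their drift inequalities telescope. The proof applies to every triangle-free graph with degrees at most $\Delta$, where $\Delta\ge3$ and $k\ge1.999\Delta$, and bounds the mixing time by $\lceil 2000\,n\log(2n\varepsilon^{-1})\rceil$.

## 1 Introduction

In this paper a stopping-time analysis of a Markov chain is replaced by a count of single moves. The chain is the Glauber dynamics on the proper $k$-colourings of a graph with $n$ vertices and maximum degree $\Delta$. At each step it proposes a uniformly random colour at a uniformly random vertex, and accepts unless a neighbour has that colour. Jerrum [11] showed by coupling that this chain mixes rapidly for $k>2\Delta$. Dyer, Goldberg, Greenhill, Jerrum and Mitzenmacher [7, Theorem 3.3] proved that its mixing time satisfies

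$$\tau(\varepsilon)\le4\times10^6\,n\log(n\varepsilon^{-1}) \tag{1}$$

for triangle-free $\Delta$-regular graphs with $n\ge120$, $\Delta\ge14$ and $(2-8\times10^{-7})\Delta\le k\le2\Delta$. This is the theorem that we reprove.

We keep the idea behind [7]. A disagreement at a vertex $v$ is removed more quickly if some colours are repeated around $v$, and two moves suffice to create a repeat. In [7] this is exploited by running a coupling for a linear number of steps and estimating the number of repeats just before a stopping time, conditional on that time being early. We instead count three things in the current colouring: the repeats, the ways of being one move from a repeat, and the ways of being two moves from a repeat. Each count bounds the rate at which the previous one is replenished, and the last is large in *every* colouring when $v$ has degree close to $\Delta$. Giving a disagreement a discount for the first two counts therefore produces a contraction in one step.

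The use of such discounts in path coupling [3] is not new. Hayes and Vigoda [9] extended path coupling to couplings of random length, with an application to colourings. Bordewich, Dyer and Karpinski [2] then showed that a stopping-time analysis can be turned into a one-step analysis in a modified metric, and found explicit metrics for some hypergraph problems. Theirs is the closest method to ours. Their general metric is defined by an expectation at the stopping time, so using it here would still require the main estimate of [7]. Chen, Delcourt, Moitra, Perarnau and Postle [5] and Carlson and Vigoda [4] used explicit discounts, depending on the colours near the disagreement, to analyse the more elaborate flip dynamics. Our contribution is the particular discount (7) and the telescoping argument, which make the stopping-time estimate unnecessary.

Much more is now known about the number of colours required. Molloy [12] obtained $O(n\log n)$ mixing at $k=2\Delta$ without excluding triangles. For triangle-free graphs, Hayes and Vigoda [10] obtained it for $k>1.764\Delta$, assuming $\Delta=\Omega(\log n)$. For the heat-bath version of the dynamics on general graphs, Boban et al. [1] recently obtained it for $k\ge(1+\delta)\Delta$ and large $\Delta$. Halldórsson and Trehan [8] cover $k\ge\max\{\Delta+2,(1+\delta)\Delta\}$, recovering bounds which they credit to Shao and Shi. The last two papers go far beyond our range of $k$, by long arguments based on tensorisation of entropy. Our aim is an elementary proof of (1) in its whole range, including its explicit constant. The proof below uses none of these results.

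## 2 Path coupling using discounts

We begin with notation. Let $G=(V,E)$ have $n$ vertices, and write $N(v)$ for the neighbourhood of $v$ and $d(v)$ for its degree. Let $C$ be a set of $k$ colours, where $k$ exceeds the maximum degree. As is usual in path coupling, we run the chain on the set $\Omega=C^V$ of all colourings, proper or not. The set of colours *available* at $u$ in $X\in\Omega$ is

$$A(X,u)=C\setminus\{X(w):w\in N(u)\}.$$

A *move* is a pair $(u,c)\in V\times C$. Its result $X^{u,c}$ is obtained from $X$ by giving $u$ the colour $c$ if $c\in A(X,u)$. Otherwise the move is rejected and $X^{u,c}=X$. The Glauber dynamics makes a uniformly random move, so its transition matrix $P$ acts on functions $f:\Omega\to\mathbb R$ by

$$Pf(X)=\frac1{kn}\sum_{u\in V}\sum_{c\in C}f(X^{u,c}).$$

The chain never leaves the set of proper colourings, and $P$ is symmetric on that set. Hence the uniform distribution $\pi$ on proper colourings is stationary. For $0<\varepsilon<1$, the *mixing time* $\tau(\varepsilon)$ is the least $T$ such that $|P^t(X,B)-\pi(B)|\le\varepsilon$ for all $t\ge T$, all proper $X$ and all $B\subseteq\Omega$. Logarithms are natural.

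For a vertex $v$, define a linear operator $D_v$ by

$$D_vF(X)=\sum_{u\ne v}\sum_{c\in C}F(X^{u,c})\;-\;kn\,F(X). \tag{2}$$

This is $kn$ times the expected change in $F$ over one step, if we regard the whole value of $F$ as lost whenever $v$ is chosen.

The next theorem is path coupling [3] with Jerrum's coupling [11], where a disagreement at $v$ costs $1-\Phi_v$ in place of $1$. We prove it in the dual form going back to Dobrushin [6], which avoids constructing a metric.

**Theorem 2.1** *Let $0<\gamma<1$. Suppose that for each $v\in V$ there is a function $\Phi_v:\Omega\to[0,\frac12]$ such that*

$$|A(X,v)|-d(v)+D_v\Phi_v(X)\ge\gamma k\qquad\text{for all }X\in\Omega. \tag{3}$$

*Then $\tau(\varepsilon)\le\lceil\gamma^{-1}n\log(2n\varepsilon^{-1})\rceil$.*

**Proof.** Call $f$ *$K$-smooth* if $|f(X)-f(Y)|\le K(1-\Phi_v(X))$ for every $v$ and every pair $X,Y$ differing exactly at $v$. We claim that if $f$ is $K$-smooth then $Pf$ is $(1-\gamma/n)K$-smooth. By scaling, take $K=1$.

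Let $X,Y$ differ exactly at $v$, with $X(v)=a$ and $Y(v)=b$. Pair each move $(u,c)$ from $X$ with the same move from $Y$, except that for $u\in N(v)$ we pair $(u,a)$ with $(u,b)$, and $(u,b)$ with $(u,a)$. This pairing is a bijection. Let $X'=X^{u,c}$ and $Y'$ be the two results. There are three cases.

- *$u=v$.* If $c\in A(X,v)=A(Y,v)$ then $X'=Y'$. For the other $k-|A(X,v)|$ colours both moves are rejected, and $|f(X')-f(Y')|\le1$.

- *$u\in N(v)$ and $c=b$.* We can pass from $X'$ to $Y'$ by changing the colour of $v$ and then, if necessary, that of $u$. So $|f(X')-f(Y')|\le(1-\Phi_v(X'))+1$. There are $d(v)$ such moves.

- *All other moves.* If $u\in N(v)$ and $c=a$ then both moves are rejected. Otherwise both propose $c$ at $u$, and $c$ is available in both colourings or in neither. So $X',Y'$ differ exactly at $v$, and $|f(X')-f(Y')|\le1-\Phi_v(X')$.

Summing over all $kn$ moves, and using (2) and (3), we obtain

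$$\begin{aligned}
kn\,|Pf(X)-Pf(Y)|&\le kn-|A(X,v)|+d(v)-\sum_{u\ne v}\sum_{c\in C}\Phi_v(X^{u,c})\\
&\le kn\,(1-\Phi_v(X))-\gamma k\\
&\le kn\,(1-\gamma/n)(1-\Phi_v(X)),
\end{aligned}$$

which proves the claim.

The indicator function of any $B\subseteq\Omega$ is $2$-smooth, and any two colourings are joined by at most $n$ single-vertex changes. Applying the claim $t$ times gives

$$|P^t(X,B)-P^t(Y,B)|\le2n\,e^{-\gamma t/n}\qquad\text{for all }X,Y\in\Omega.$$

The theorem follows by averaging over $Y$ with respect to $\pi$. □

## 3 Applying the criterion to triangle-free graphs

Throughout this section $G$ is triangle-free with all degrees at most $\Delta$, where $\Delta\ge3$ and $k\ge1.999\Delta$. We do not need $\Delta$ to be an integer. Replacing it by $k/2$ if necessary, we may therefore assume that $k\le2\Delta$.

Section 3.1 defines the three counts and proves the drift inequalities which link them. Section 3.2 bounds the last count from below, and Section 3.3 verifies (3).

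### 3.1 The drift of the repeated colours

Fix a vertex $v$, list its neighbours as $w_1,\dots,w_d$, and write $D=D_v$. For a colouring $X$, put

$$A_j=A(X,w_j),\qquad S_j=\{X(w_i):i<j\}.$$

Define three functions of $X$ by

$$R=|\{j:X(w_j)\in S_j\}|,\qquad U=\sum_j|A_j\cap S_j|,\qquad Q=\sum_{i<j}|A_i\cap A_j|.$$

Thus $R$ counts the neighbours which repeat an earlier colour, $U$ counts the ways in which a neighbour could take an earlier colour, and $Q$ counts the ways in which two neighbours could take a common colour. Exactly $d-R$ distinct colours appear on $N(v)$, so

$$|A(X,v)|=k-d+R. \tag{4}$$

**Lemma 3.1** *At every $X\in\Omega$,*

$$DR\ge U-6\Delta R\qquad\text{and}\qquad DU\ge Q-6\Delta U. \tag{5}$$

**Proof.** We write $R$ and $U$ as sums of indicators. For an indicator function $I$, call a move $(u,c)$ *good* if $u\ne v$ and $I(X^{u,c})=1$. By (2), $DI(X)$ is the number of good moves minus $kn\,I(X)$.

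First let $I$ indicate that $X(w_j)\in S_j$. Every move $(w_j,c)$ with $c\in A_j\cap S_j$ is good. If $I(X)=1$, choose $i<j$ with $X(w_i)=X(w_j)$. Then the $kn-3k$ moves at vertices other than $v,w_i,w_j$ are also good. So for either value of $I(X)$ we have

$$DI\ge|A_j\cap S_j|-3kI.$$

Summing over $j$ gives the first inequality, since $3k\le6\Delta$.

Next fix $j$ and a colour $c$, and let $I$ indicate that $c\in A_j\cap S_j$. Let $q$ be the number of indices $i<j$ with $c\in A_i\cap A_j$, so that $q\le\Delta$. For each such $i$, the move $(w_i,c)$ puts $c$ in $S_j$. It leaves $A_j$ unchanged, because $w_i$ and $w_j$ are not adjacent in the triangle-free graph $G$. These $q$ moves are therefore good, and $DI\ge q$ if $I(X)=0$.

If $I(X)=1$, choose $i<j$ with $X(w_i)=c$. Every move is good, except possibly those at $v$, those at $w_i$, and those proposing $c$ at a neighbour of $w_j$. Hence $DI\ge-2k-\Delta\ge q-6\Delta$. In both cases

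$$DI\ge q-6\Delta I,$$

and summing over $j$ and $c$ gives the second inequality. □

### 3.2 The number of shared available colours

**Lemma 3.2** *At every $X\in\Omega$,*

$$Q\ge(0.333\,d-0.25\,\Delta)\,\Delta^2. \tag{6}$$

**Proof.** As in [7], let $b_c$ be the number of neighbours of $v$ at which $c$ is available. Then

$$\sum_cb_c=\sum_j|A_j|\ge d(k-\Delta)\ge0.999\,d\Delta.$$

Using $(b_c-\Delta/2)^2\ge0$, and then $\Delta-1\ge2\Delta/3$ and $k\le2\Delta$, we find that

$$2Q=\sum_cb_c(b_c-1)\ge(\Delta-1)\sum_cb_c-\frac{k\Delta^2}4\ge0.666\,d\Delta^2-0.5\,\Delta^3.\qquad\square$$

### 3.3 The bound on the mixing time

**Theorem 3.1** *Let $G$ be a triangle-free graph on $n$ vertices with all degrees at most $\Delta$, where $\Delta\ge3$, and let $k\ge1.999\Delta$. Then for $0<\varepsilon<1$ the Glauber dynamics on the $k$-colourings of $G$ satisfies*

$$\tau(\varepsilon)\le\lceil2000\,n\log(2n\varepsilon^{-1})\rceil.$$

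**Proof.** For each vertex $v$, with the notation above, take

$$\Phi_v=\frac R{6\Delta}+\frac U{36\Delta^2}. \tag{7}$$

Since $R\le\Delta$ and $U\le\Delta^2$, we have $0\le\Phi_v\le\frac12$. The inequalities (5) telescope:

$$R+D\Phi_v\ \ge\ R+\Big(\frac U{6\Delta}-R\Big)+\Big(\frac Q{36\Delta^2}-\frac U{6\Delta}\Big)\ =\ \frac Q{36\Delta^2}.$$

Hence, by (4) and (6),

$$|A(X,v)|-d+D\Phi_v\ \ge\ 1.999\,\Delta-2d+\frac{0.333\,d-0.25\,\Delta}{36}.$$

The right-hand side decreases with $d$, so it is at least its value at $d=\Delta$, which is

$$\Big(\frac{0.083}{36}-0.001\Big)\Delta\ >\ \frac\Delta{1000}\ \ge\ \frac k{2000}.$$

Thus Theorem 2.1 applies with $\gamma=1/2000$. □

The hypotheses of [7, Theorem 3.3] imply those of Theorem 3.1, and for $n\ge2$ we have

$$\lceil2000\,n\log(2n\varepsilon^{-1})\rceil\le4001\,n\log(n\varepsilon^{-1}).$$

This proves (1) throughout its stated range. Our constants were chosen for ease of checking and have not been optimised.
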